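# Testing the Existence of Moments at an Almost Parametric Rate without Fitting a Volatility Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** GARCH-based tests for the existence of moments reach the rate $n^{-1/2}$ by estimating a correctly specified model. We show that almost the same rate is available without knowing the model. We consider volatility recursions of any finite order and any power, whose random coefficients have an unknown law and may depend on latent shocks and a hidden finite Markov chain. Under Kesten's condition and a continuity condition on the coefficient law, the smoothed tail of the returns has an expansion in complex powers, valid as far as the shocks and coefficients have moments. A single estimator, computed by linear programming, removes the correction terms without identifying them. When the shocks and coefficients have all moments, it estimates the maximal moment exponent with error $o_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$, and it yields moment tests with the same resolution. This covers strictly stationary Gaussian GARCH, threshold GARCH and power GARCH models of every order with positive coefficients. The same rate holds for their first-order versions with Student innovations. All limits are for a fixed process. Over the class of all weakly dependent processes with such an expansion, no estimator attains the rate $n^{-1/2}$ itself.

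## 1 Introduction

Whether returns have a finite variance, or a finite fourth moment, determines which statistical tools apply to them. The question amounts to locating the maximal moment exponent
$$\kappa=\sup\{u:\mathbb E|\epsilon_t|^u<\infty\}.$$

One approach is to fit a volatility model and evaluate a moment condition such as that of Ling and McAleer (2002). Berkes et al. (2003) estimate $\kappa$ in the GARCH(1,1) model, and Heinemann (2019) gives a bootstrap test for even moments in the GARCH($p,q$) model. Francq and Zakoïan (2022, 2024) develop tests for GARCH and for a wider class of models with parametric dynamics. These procedures work at the rate $n^{-1/2}$, but they need the right specification: Table 1 of Heinemann (2019) lists a separate matrix for each model. This matters because neglected shifts and latent volatility shocks push a fitted GARCH model towards the infinite-variance boundary (Mikosch and Stărică, 2004; Jensen and Lange, 2009).

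The other approach uses no volatility model. Examples are the estimator of Hill (1975), whose theory for dependent data is covered by Drees (2000), and the test of Trapani (2016). The difficulty is the rate. If the tail departs from a power law by a relative amount $x^{-\rho}$, the Hill estimator is limited to $n^{-\rho/(2\rho+\kappa)}$. No estimator is uniformly better when nothing more is known about the departure (Hall and Welsh, 1984). The intercept of a GARCH equation is a perturbation of relative order $x^{-2}$, which corresponds to $n^{-1/4}$ at the fourth-moment boundary. Bias corrections such as those of Feuerverger and Hall (1999) and de Haan et al. (2016) remove one real correction term.

This paper shows that, for a large nonparametric class of volatility processes, not knowing the model costs less than any power of $n$. The class allows an unknown order, power and coefficient law, latent shocks and hidden regimes. We impose Kesten's condition and a continuity condition on the coefficient law. If the shocks and coefficients have all moments, one estimator attains $n^{-1/2+\varepsilon}$ for every process in the class and every $\varepsilon>0$. If they have moments only below an order $R>\kappa$, measured on the scale of the returns, it attains every exponent below $(R-\kappa)/(2R-\kappa)$.

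The proof has two parts. The first is a tail expansion to all orders below $R$. The leading term of such tails is due to Kesten (1973) and Goldie (1991), and to Basrak et al. (2002) for GARCH($p,q$). Remainder bounds are given by Goldie (1991) for scalar recursions and by Buraczewski et al. (2015) for recursions driven by similarities. For the scalar recursion, meromorphic continuation of the Mellin transform goes back at least to de Calan et al. (1985). We use the transfer operator of this literature, but only along a geometric grid of thresholds. The expansion then follows from compactness, without any estimate along vertical lines in the complex plane.

The second part is statistical. A finite sum of powers satisfies a linear recurrence along a geometric grid, which is the basis of Prony's (1795) method. Recovering all its exponents is ill-conditioned, but we show that the leading exponent can be recovered stably from any suitably normalized recurrence that fits the data. The threshold is selected by a rule in the spirit of Lepski (1990).

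Section 2 introduces the class of processes and Section 3 gives the tail expansion. Section 4 defines the estimator and derives its rate. The tests are in Section 5, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

Let $\delta>0$ and $r\in\mathbb N$. We consider returns
$$\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^\delta=\omega_{t-1}+\sum_{l=1}^r c_{l,t-l}\,\sigma_{t-l}^\delta,\qquad t\in\mathbb Z,\tag{2.1}$$
where $\eta_t\ne0$, $\omega_t>0$ and $c_t=(c_{1,t},\dots,c_{r,t})'\in[0,\infty)^r$.

The regime $\{Z_t\}$ is a stationary, irreducible and aperiodic Markov chain on a finite set. Given this chain, the vectors $\zeta_t=(\eta_t,\omega_t,c_t)$ are independent, and the law of $\zeta_t$ depends only on $Z_t$. With a single regime the $\zeta_t$ are i.i.d. The components of $\zeta_t$ may depend on each other in any way. Only $\epsilon_1,\dots,\epsilon_n$ are observed, and $\delta$, $r$, the number of regimes and all laws are unknown.

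Write $|\cdot|$ for the sum of the absolute entries of a vector or matrix, and $e_1$ for the first unit vector. Define
$$A_tx=(c_t'x,x_1,\dots,x_{r-1})',\qquad \Pi_n=A_{1-n}\cdots A_0,\qquad T(s)=\lim_{n\to\infty}\big(\mathbb E|\Pi_n|^s\big)^{1/n},$$
with $\Pi_0=I$. For a single regime and an integer $m$, $T(m)$ is the spectral radius of $\mathbb E[A_t^{\otimes m}]$, the type of quantity on which the parametric tests are built.

**Assumption 1** (Moments). For some $R\in(0,\infty]$, the variables $|\eta_t|^\delta$, $\omega_t$ and $|c_t|$ have finite moments of every order $s\in(0,R/\delta)$.

**Assumption 2** (Kesten's condition). There are $0<s_0<k<R/\delta$ with $T(s_0)<1=T(k)$.

**Assumption 3** (Continuity). There is a closed cone $\mathcal C\subset[0,\infty)^r$ with $e_1\in\mathcal C$ and $A_t\mathcal C\subset\mathcal C$ almost surely. In every regime and for every $x\in\mathcal C\setminus\{0\}$, the variable $c_t'x$ is almost surely positive. Its law depends continuously on $x\in\mathcal C\setminus\{0\}$ in total variation.

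Under these assumptions the recursion $U_{t+1}=\omega_te_1+A_t'U_t$ has the stationary solution given by
$$x'U_1=\sum_{n\ge0}\omega_{-n}(\Pi_nx)_1.\tag{2.2}$$
The process $\sigma_t^\delta=e_1'U_t$ solves (2.1), and it is the solution we study.

**Example 1** (GARCH-type models). Let $\eta_t$ be i.i.d. with a density, let $\omega_t$ be constant, and put
$$c_{l,t}=\alpha_l^+(\eta_t^+)^\delta+\alpha_l^-(\eta_t^-)^\delta+\beta_l.$$
Here $\alpha_1^\pm,\dots,\alpha_q^\pm$ and $\beta_1,\dots,\beta_p$ are positive, $q\ge1$, $p\ge0$, and the remaining coefficients up to $r=\max(p,q)$ are zero. This gives the ARCH, GARCH, T-GARCH, AP-GARCH and GJR-GARCH models at interior parameter values.

Assumption 3 holds with $\mathcal C=\{x\ge0:x_l\ge\beta_1x_{l+1}\text{ for }l<r\}$. Indeed, given the sign of $\eta_t$, the variable $c_t'x$ is an affine function of $|\eta_t|^\delta$ with positive slope.

Suppose the top Lyapunov exponent is negative, which is the usual strict stationarity condition. Then $\mathbb E\log|\Pi_n|<0$ for some $n$, so $T(s_0)<1$ for small $s_0$. Since $T(s)\ge\mathbb E c_{1,t}^s$, Assumptions 1 and 2 hold with $R=\infty$ for Gaussian innovations and with $R=\nu$ for Student innovations with $\nu$ degrees of freedom.

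**Example 2** (Unknown form and latent shocks). Assumption 3 holds with $\mathcal C=[0,\infty)^r$ whenever $c_t$ has a Lebesgue density in each regime. This allows coefficients driven by unobserved shocks, so that $\sigma_t$ cannot be recovered from past returns. For $r=1$ it also allows $c_t=a(\eta_t)$ with an unknown function $a$, provided $a(\eta_t)$ has a density.

## 3 Tail Expansion

Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define the smoothed tail probabilities
$$\pi_j=\mathbb E\,\phi(e^{-j}|\epsilon_t|),\qquad j=0,1,\dots$$
They are nonincreasing and satisfy $\mathbb P[|\epsilon_t|\ge2e^j]\le\pi_j\le\mathbb P[|\epsilon_t|>e^j]$. Hence $\mathbb E|\epsilon_t|^u<\infty$ if and only if $\sum_j\pi_je^{uj}<\infty$.

The estimator uses only the following two properties of the returns. They make no reference to (2.1).

**Assumption 4** (Dependence). The process $\{\epsilon_t\}$ is strictly stationary and has a finite moment of some positive order. There are $C,c>0$ such that, for all $j,t\ge0$,
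$$\big|\operatorname{Cov}\big[\phi(e^{-j}|\epsilon_0|),\phi(e^{-j}|\epsilon_t|)\big]\big|\le Ce^{-ct}.$$

**Assumption 5** (Expansion). There are $\kappa\in(0,\infty)$ and $R\in(\kappa,\infty]$ such that:

(i) $\pi_je^{\kappa j}$ is bounded away from zero and infinity;

(ii) for every $a<R$ there are finitely many complex numbers $z_l$ and polynomials $p_l$ with
$$\pi_j=\sum_lp_l(j)e^{-z_lj}+O(e^{-aj}).\tag{3.1}$$

The covariance bound follows from geometric strong mixing. Under Assumption 5(i), the moment of order $u$ is finite exactly when $u<\kappa$. The terms in (3.1) may oscillate, and their number may grow with $a$.

We say that a density $f$ on $(0,\infty)$ has a *power expansion* if, for every $s>0$,
$$f(y)=\sum_lf_ly^{-1-\nu_l}+O(y^{-1-s})\quad\text{as }y\to\infty,$$
with a finite sum and $\nu_l>0$.

**Theorem 1** *(Tail expansion).* Let $\{\epsilon_t\}$ follow (2.1) and suppose Assumptions 1–3 hold.

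(i) Assumptions 4 and 5 hold with $\kappa=\delta k$ and the same $R$.

(ii) Suppose in addition that $r=1$, that $\omega_t$ is a function of $Z_t$, and that in every regime $c_t$ and $|\eta_t|^\delta$ have densities with power expansions. Then Assumption 5 holds with $R=\infty$.

Part (ii) applies to the first-order models of Example 1 with Student innovations. For these the expansion continues past the order at which the moments of the innovations cease to exist.

**Example 3** (Stochastic volatility). Assumptions 4 and 5 also hold outside (2.1). Let $\epsilon_t=\sigma_t\eta_t$ be stationary and geometrically strongly mixing. Suppose $\sigma_t>0$ has all moments, and $\eta_t$ is independent of $\sigma_t$ and Student with $\nu$ degrees of freedom. For $a>\nu$,
$$\mathbb P[|\eta_t|>1/v]=\sum_{l\ge0:\,\nu+2l<a}b_lv^{\nu+2l}+O(v^a)$$
uniformly in $v>0$. Substituting $v=\sigma_t/(e^jx)$ and integrating with respect to the law of $\sigma_t$ and $d\phi(x)$ gives Assumption 5 with $\kappa=\nu$ and $R=\infty$.

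## 4 Estimation

For a real vector $\lambda=(\lambda_0,\dots,\lambda_D)$ write $\Lambda_\lambda(u)=\sum_{l=0}^D\lambda_le^{-lu}$. If the recurrence $\sum_l\lambda_l\pi_{j+l}\approx0$ holds, its characteristic function $\Lambda_\lambda$ should nearly vanish at $\kappa$. We look for a recurrence that fits the data, within sampling error, from the lowest possible threshold onwards. Normalizing the slope of $\Lambda_\lambda$ makes its zero near $\kappa$ stable.

Put $L=\log n$, $D=\lceil L^{1/4}\rceil$ and
$$\hat\pi_j=\frac1n\sum_{t=1}^n\phi(e^{-j}|\epsilon_t|),\qquad \hat\Delta_j=\sqrt{\frac{\hat\pi_j}{n}}+\frac{L^2}{n}.$$

**Algorithm 1** *(Recurrence estimator).*

1. Compute $\hat\jmath=\min\{j\ge1:\hat\pi_j\le n^{-1/2}\}$ and the pilot estimate $\tilde\kappa_n=L/(2\hat\jmath)$.

2. Find the smallest integer $J\ge0$ for which some $\lambda\in\mathbb R^{D+1}$ satisfies
$$\sum_{l=0}^D|\lambda_l|\le D,\qquad \Lambda_\lambda'(\tilde\kappa_n)=1,\qquad \Big|\sum_{l=0}^D\lambda_l\hat\pi_{j+l}\Big|\le L^3\hat\Delta_j\quad\text{for all }j\ge J.\tag{4.1}$$
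Let $\hat\lambda$ be the lexicographically smallest solution for this $J$. If there is no such $J$, set $\hat\kappa_n=\tilde\kappa_n$ and stop.

3. Let $\hat\kappa_n$ minimize $|\Lambda_{\hat\lambda}(u)|$ over $I_n=\{u\ge0:|u-\tilde\kappa_n|\le1/(2D^3)\}$.

Since $\hat\pi_j=0$ for large $j$, step 2 consists of finitely many linear programs. Moreover $|\Lambda_{\hat\lambda}''|\le D^3$ on $[0,\infty)$, so
$$\Lambda_{\hat\lambda}'\ge\tfrac12\quad\text{on }I_n,\tag{4.2}$$
and the minimizer in step 3 is unique. No quantity in the algorithm depends on the unknown process.

Define
$$\gamma^*=\frac{R-\kappa}{2R-\kappa},\qquad\text{with }\gamma^*=\tfrac12\text{ if }R=\infty.$$

**Theorem 2** *(Rate of convergence).*

(i) Under Assumptions 4 and 5, $n^\gamma(\hat\kappa_n-\kappa)\overset{p}{\to}0$ for every $\gamma<\gamma^*$. In particular, this holds for (2.1) under Assumptions 1–3.

(ii) Under Assumption 4, if $-j^{-1}\log\pi_j\to\kappa\in(0,\infty)$, then $\hat\kappa_n\overset{p}{\to}\kappa$.

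(iii) For any strictly stationary process with $\mathbb E|\epsilon_t|^{u'}<\infty$, we have $\mathbb P[\hat\kappa_n<u]\to0$ for every $u<u'$.

Parts (ii) and (iii) describe what remains when there is no expansion. They cover regularly varying tails and light tails, respectively.

*Remark 1.* For finite $R$, the exponent $\gamma^*$ is that of the lower bound of Hall and Welsh (1984) with $\rho=R-\kappa$. The estimator therefore behaves, up to a factor $n^{\varepsilon}$, as if all correction terms in (3.1) were absent.

For $R=\infty$ the loss relative to $n^{-1/2}$ cannot be removed altogether.

**Proposition 1.** No estimator $\check\kappa_n$ satisfies $\sqrt n(\check\kappa_n-\kappa)=O_p(1)$ for every i.i.d. sequence that obeys Assumptions 4 and 5 with $R=\infty$.

## 5 Test for the Existence of Moments

Let $u>0$ be any real number and fix $\gamma\in(0,1/2)$. We test both possible null hypotheses:

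- reject $H_0:\mathbb E|\epsilon_t|^u<\infty$ if $\hat\kappa_n<u-n^{-\gamma}$;
- reject $\tilde H_0:\mathbb E|\epsilon_t|^u=\infty$ if $\hat\kappa_n>u+n^{-\gamma}$.

**Corollary 1.** Suppose Assumptions 4 and 5 hold and $\gamma<\gamma^*$. With probability tending to one, the following statements hold simultaneously for all $u>0$.

(i) $H_0$ is not rejected if $u\le\kappa$, and is rejected if $u\ge\kappa+2n^{-\gamma}$.

(ii) $\tilde H_0$ is not rejected if $u\ge\kappa$, and is rejected if $u\le\kappa-2n^{-\gamma}$.

Both statements hold on the event $|\hat\kappa_n-\kappa|<n^{-\gamma}$, so the corollary follows from Theorem 2(i). The rejection probability tends to zero even at the boundary $u=\kappa$. By Theorem 2(iii), the test of $H_0$ is also asymptotically valid for every stationary process with a finite moment of some order above $u$.

**Example 1** *(continued).* With Gaussian innovations, every $\gamma<1/2$ is admissible, whatever $p$, $q$, $\delta$ and the asymmetry. The same is true for first-order models with Student innovations.

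To test the moment of order $2m$, Heinemann (2019) assumes $\mathbb E\eta_t^{4m}<\infty$. Under this moment condition alone, every $\gamma<1/3$ is admissible at the boundary $\kappa=2m$, and the model need not be specified.

## 6 Concluding Remarks

For the recursions (2.1) under Assumptions 1–3, the departure of the smoothed tail from a power law is a finite sum of power-logarithmic terms, to any order below $R$. These terms can be removed without knowing the dynamics that produce them. When $R=\infty$, the existence of moments can therefore be tested at the rate $n^{-1/2+\varepsilon}$ from the marginal distribution alone.

The results have three limitations. They are asymptotic statements for a fixed process, and the logarithmic factors in Algorithm 1 are chosen for the proof, not calibrated for samples of a given size. We obtain a rate but no limit distribution. Finally, for Student innovations and $r\ge2$ we prove the expansion only with $R=\nu$. For example, $\nu=9$ and $\kappa=4$ give $\gamma^*=5/14$.

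## A Auxiliary Results and Proofs

Throughout, $C$ denotes a finite constant that may change from line to line. We write $\mathsf F$ for the forward shift of sequences, so that $\mathsf F\pi_j=\pi_{j+1}$.

We use the following result (Steinberg, 1968, for the holomorphic case; Ribarič and Vidav, 1969).

**Fredholm theorem.** Let $K(z)$ be compact operators on a complex Banach space, with $z$ in a connected open set. Suppose $K$ is holomorphic apart from isolated poles whose principal parts have coefficients of finite rank. If $I-K(z)$ is invertible at one regular point, then $(I-K(z))^{-1}$ is meromorphic on the whole set.

**Lemma 1.** Let $(v_j)_{j\ge0}$ be a bounded sequence in a complex Banach space and let $R\in(0,\infty]$. The following are equivalent.

(a) For every $a<R$, $v_j$ has an expansion of the form (3.1).

(b) For every $a<R$, there is a nonzero scalar polynomial $P$ with $P(\mathsf F)v_j=O(e^{-aj})$.

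(c) The series $V(w)=\sum_jv_jw^j$ continues meromorphically to $|w|<e^R$.

*Proof.* Given (a), take $P(x)=\prod_l(x-e^{-z_l})^{1+\deg p_l}$ to obtain (b).

Given (b), let $d=\deg P$. Then $w^dP(1/w)V(w)$ differs by a polynomial from $w^d\sum_j(P(\mathsf F)v_j)w^j$, which is holomorphic for $|w|<e^a$. This gives (c).

Given (c), the disc $|w|\le e^a$ contains finitely many poles $e^{z_l}$. A principal part of order $m$ at $e^{z_l}$ has Taylor coefficients $p_l(j)e^{-z_lj}$ with $\deg p_l=m-1$. Subtracting the principal parts and applying Cauchy's estimate gives (a). ∎

In Lemmas 2–4, Assumptions 1–3 are in force. Write $\mathbb E_i=\mathbb E[\,\cdot\mid Z_0=i]$. For functions $G(x,i)$ of $x\in\mathcal C\setminus\{0\}$ and the regime, define
$$\mathcal PG(x,i)=\mathbb E_i\,G(A_0x,Z_{-1}),\qquad \mathsf SG(x,i)=G(e^{-\delta}x,i).$$
These operators commute. The sequence $(\Pi_nx,Z_{-n})$ is a Markov chain with transition operator $\mathcal P$.

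**Lemma 2.** For $s$ in a compact subset of $(0,R/\delta)$, we have $\mathbb E_i|\Pi_n|^s\le CT(s)^n$. Furthermore:

(a) $\mathbb E|U_1|^s<\infty$ for $0<s<k$;

(b) $\mathbb E\sigma_t^{\delta s}=O\big((k-s)^{-1}\big)$ as $s\uparrow k$;

(c) $\mathbb E\sigma_t^{\delta s}=\infty$ for $s>k$.

*Proof.* Let $M_n=\max_i\mathbb E_i|\Pi_n|^s$, and let $m_n$ be the infimum of $\mathbb E_i|\Pi_nx|^s$ over $i$ and $x\in\mathcal C$ with $|x|=1$. By the Markov property and the invariance of $\mathcal C$, $M_n$ is submultiplicative and $m_n$ is supermultiplicative. Hence $T(s)$ exists and $m_n\le T(s)^n\le M_n$.

Choose $l\ge r$ such that all $l$-step transition probabilities of the regime are positive. By Assumption 3, all entries of $\Pi_lx$ are almost surely positive. Thus
$$\mathbb E_i\Big[\min_b(\Pi_lx)_b^s\,\mathbf 1\{Z_{-l}=i'\}\Big]$$
is positive. It is also continuous in $(x,s)$, so it is bounded below by some $c>0$ for $|x|=1$ and $s$ in the compact set. A nonnegative matrix $B$ and a nonnegative vector $y$ satisfy $|By|\ge|B|\min_by_b$. Choosing for $i'$ the regime that attains $M_n$, we obtain
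$$cT(s)^n\le cM_n\le m_{n+l}\le T(s)^{n+l}.\tag{A.1}$$
This gives the first claim.

The function $T$ is log-convex and $T(0)=1$. By Assumption 2, $T<1$ on $(0,k)$, $T>1$ on $(k,R/\delta)$, and $1-T(s)\ge(k-s)/C$ on $[s_0,k]$.

(a) Conditional independence gives $\mathbb E(\omega_{-n}|\Pi_n|)^s\le CT(s)^n$. Apply subadditivity or Minkowski's inequality to (2.2).

(b) Let $s\in[s_0,k)$ and $g(x,i)=\mathbb E_i(x'U_1)^s$. We have $x'U_1=y+Y$ with
$$y=\omega_0x_1,\qquad Y=(A_0x)'U_0,\tag{A.2}$$
and $\mathcal Pg=\mathbb E_iY^s$. Now
$$0\le(y+Y)^s-Y^s\le C\big(y^s+yY^{s-1}\mathbf 1\{s>1\}\big).$$
By (a), $\mathbb E|U_0|^{s-1}$ stays bounded for $1<s<k$. Conditional independence and Hölder's inequality therefore give $0\le g-\mathcal Pg\le C|x|^s$, with $C$ independent of $s$. Since $\mathcal P^ng\to0$,
$$g(e_1,i)\le C\sum_{n\ge0}\mathbb E_i|\Pi_ne_1|^s\le\frac{C}{1-T(s)}\le\frac C{k-s}.$$

(c) Let $k<s<R/\delta$. By (A.1), $\mathbb E|\Pi_ne_1|^s\to\infty$. For $n\ge r$ we have $|\Pi_ne_1|=\sum_{b=0}^{r-1}(\Pi_{n-b}e_1)_1$, so $\mathbb E(\Pi_ne_1)_1^s$ is unbounded in $n$. By (2.2), $\mathbb E\sigma_1^{\delta s}\ge C^{-1}\mathbb E(\Pi_ne_1)_1^s$ for every $n$. ∎

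Let $\mathcal B$ be the space of continuous complex functions $f$ with $\mathsf Sf=f$, under the supremum norm. Such a function is determined by its values on the compact set $\mathcal K=\{(x,i):x\in\mathcal C,\ 1\le|x|\le e^\delta\}$. Define
$$\mathcal P_zf(x,i)=\mathbb E_i\Big[\Big(\frac{|A_0x|}{|x|}\Big)^zf(A_0x,Z_{-1})\Big].$$

**Lemma 3.** On the strip $0<\operatorname{Re}z<R/\delta$, the family $\mathcal P_z$ of operators on $\mathcal B$ is holomorphic and $(I-\mathcal P_z)^{-1}$ is meromorphic.

*Proof.* Dominated convergence shows that $\mathcal P_z$ maps $\mathcal B$ to itself. Locally uniformly in $z$, there is $s<R/\delta$ with $|v^z|(1+\log^2v)\le C(1+v^s)$ for all $v>0$. This gives holomorphy in operator norm.

We next show that the law of $(\Pi_rx,Z_{-r})$ given $Z_0=i$ is continuous in $x$ in total variation. Condition on the regimes. Each multiplication by $A_t$ creates a new first entry and discards the last one. Run the recursion from $x$ and from $\tilde x$, and couple the new entries maximally as long as all earlier new entries have agreed.

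On that event both current vectors lie in $\mathcal C\setminus\{0\}$ and are within $|x-\tilde x|$ of each other. By Assumption 3 and dominated convergence, the probability of a first disagreement at any given step tends to zero as $\tilde x\to x$. After $r$ agreements the two vectors coincide. This proves the continuity.

We have
$$\mathcal P_z^rf(x,i)=|x|^{-z}\,\mathbb E_i\big[|\Pi_rx|^zf(\Pi_rx,Z_{-r})\big].$$
For $\|f\|\le1$ and $(x,i)\in\mathcal K$, the contribution of the event $|\Pi_rx|>M$ tends to zero uniformly as $M\to\infty$. On the complement the integrand is bounded. Continuity in total variation thus makes these functions equicontinuous on $\mathcal K$, and $\mathcal P_z^r$ is compact by the Arzelà–Ascoli theorem.

The spectral radius of $\mathcal P_{s_0}$ is at most $T(s_0)<1$. By the Fredholm theorem $(I-\mathcal P_z^r)^{-1}$ is meromorphic, and so is
$$(I-\mathcal P_z)^{-1}=(I-\mathcal P_z^r)^{-1}(I+\mathcal P_z+\dots+\mathcal P_z^{r-1}).\qquad∎$$

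Let $\mathcal G$ be the space of continuous functions with $|G(x,i)|\le C\min(1,|x|^{s_0})$. It is stable under $\mathcal P$ and $\mathsf S$. For $G\in\mathcal G$ define
$$\widehat G(z)(x,i)=\sum_{j\in\mathbb Z}|e^{-\delta j}x|^{-z}\,G(e^{-\delta j}x,i).$$
If $|G|\le C\min(1,|x|^s)$, this is a holomorphic $\mathcal B$-valued function on $0<\operatorname{Re}z<s$. By Fubini's theorem,
$$\widehat{\mathcal PG}(z)=\mathcal P_z\widehat G(z),\qquad 0<\operatorname{Re}z<s_0.\tag{A.3}$$

Call a function $G$ *resolved to order $s$* if $P(\mathsf S)G=O(|x|^s)$ as $x\to0$ for some nonzero polynomial $P$. Finite sums of such functions are resolved to order $s$, by multiplying the polynomials. If $G$ is bounded, the bound $C|x|^s$ holds for all $x$.

**Lemma 4.** Let $G\in\mathcal G$. Then $G$ is resolved to every order below $s$ in each of the following cases:

(a) $\widehat G$ continues meromorphically to $0<\operatorname{Re}z<s$;

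(b) $s<R/\delta$ and $G-\mathcal PG$ is resolved to order $s$.

*Proof.* We may assume $s>s_0$.

(a) Let $v_j$ be the restriction of $\mathsf S^jG$ to $\mathcal K$. As elements of $C(\mathcal K)$,
$$|x|^z\,\widehat G(z)=\sum_{j\in\mathbb Z}v_jw^j,\qquad w=e^{\delta z},\quad 0<\operatorname{Re}z<s_0.$$
The left side has period $2\pi\sqrt{-1}/\delta$ on this strip, and hence so has its continuation. It therefore defines a meromorphic function of $w$ on $1<|w|<e^{\delta s}$.

The sum over $j<0$ is holomorphic for $|w|>1$, and the sum over $j\ge0$ is holomorphic for $|w|<e^{\delta s_0}$. The latter thus continues meromorphically to $|w|<e^{\delta s}$. For $s'<s$, Lemma 1 gives a polynomial $P$ with $\|P(\mathsf F)v_j\|=O(e^{-\delta s'j})$. This says that $P(\mathsf S)G=O(|x|^{s'})$.

(b) Since $\mathcal P$ and $\mathsf S$ commute, we may replace $G$ by $P(\mathsf S)G$ and assume that $H=G-\mathcal PG$ satisfies $|H|\le C\min(1,|x|^s)$. Then $\widehat H$ is holomorphic on $0<\operatorname{Re}z<s$. By (A.3) and Lemma 3, $(I-\mathcal P_z)^{-1}\widehat H(z)$ is a meromorphic continuation of $\widehat G$. Apply (a). ∎

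*Proof of Theorem 1(i).*

*Step 1: expansion for the volatility.* Let $\Psi$ be the set of $C^\infty$ functions on $[0,\infty)$ that vanish near zero and are constant near infinity. It is stable under differentiation. For $\psi\in\Psi$ put
$$G_\psi(x,i)=\mathbb E_i\,\psi(x'U_1).$$
By Lemma 2(a), $G_\psi\in\mathcal G$, so every $G_\psi$ is resolved to order $s_0$.

Suppose every $G_\psi$ is resolved to order $s$. Let $0<s_1\le s+1$ with $s_1<R/\delta$. All derivatives of $\psi$ are bounded, so
$$\psi(Y+y)=\sum_{0\le m<s_1}\frac{y^m}{m!}\psi^{(m)}(Y)+O(y^{s_1})$$
uniformly in $y,Y\ge0$. Insert (A.2) and condition on $(Z_0,Z_{-1},\zeta_0)$. This gives
$$G_\psi-\mathcal PG_\psi=\sum_{1\le m<s_1}\frac{x_1^m}{m!}K_m+O(|x|^{s_1}),\qquad K_m(x,i)=\mathbb E_i\big[\omega_0^m\,G_{\psi^{(m)}}(A_0x,Z_{-1})\big].\tag{A.4}$$

Choose $P_m$ with $|P_m(\mathsf S)G_{\psi^{(m)}}|\le C\min(1,|x|^s)$. This is at most $C|x|^{s_1-m}$, because $0<s_1-m\le s$. Hölder's inequality gives $\mathbb E[\omega_0^m|A_0|^{s_1-m}]<\infty$, and so $P_m(\mathsf S)K_m=O(|x|^{s_1-m})$. Consequently
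$$P_m(e^{\delta m}\mathsf S)(x_1^mK_m)=x_1^m\,P_m(\mathsf S)K_m=O(|x|^{s_1}).$$

Thus $G_\psi-\mathcal PG_\psi$ is resolved to order $s_1$. By Lemma 4(b), $G_\psi$ is resolved to every order below $s_1$. Repeating the argument shows that every $G_\psi$ is resolved to every order below $R/\delta$.

*Step 2: expansion for the returns.* Take $\psi(v)=\phi(v^{1/\delta})$ and $\xi_t=|\eta_t|^\delta$. Given $Z_0$, the variables $\xi_1$ and $U_1$ are independent. Hence
$$\pi_j=\mathbb E\,G_\psi(e^{-\delta j}\xi_1e_1,Z_0).\tag{A.5}$$
For $s<R/\delta$, choose $P$ with $|P(\mathsf S)G_\psi|\le C|x|^s$. Then $|P(\mathsf F)\pi_j|\le Ce^{-\delta sj}\,\mathbb E\xi_1^s$. Lemma 1 gives Assumption 5(ii).

*Step 3: the leading term.* Let $\kappa=\delta k$ and $V(w)=\sum_j\pi_jw^j$. By conditional independence, $\mathbb E|\epsilon_t|^u$ is comparable to $\mathbb E\sigma_t^u$ for $u$ near $\kappa$. Lemma 2 shows that $V$ has radius of convergence $e^\kappa$ and that
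$$|V(w)|\le V(|w|)\le\frac{C}{e^\kappa-|w|},\qquad |w|<e^\kappa.$$
All poles of $V$ on the circle $|w|=e^\kappa$ are therefore simple. The point $e^\kappa$ is one of them, by Pringsheim's theorem on power series with nonnegative coefficients. Hence
$$\pi_je^{\kappa j}=b+\sum_lb_l\vartheta_l^{\,j}+o(1),$$
where $b>0$, the sum is finite, $|\vartheta_l|=1$ and $\vartheta_l\ne1$.

This sequence is bounded. For a sufficiently large fixed $N$ and all large $j$, its average over $j,\dots,j+N$ exceeds $b/2$. Since $\pi_j$ is nonincreasing, $\pi_je^{\kappa j}\ge e^{-\kappa N}b/2$ for these $j$. This proves Assumption 5(i).

*Step 4: dependence.* Let $s=\min(s_0,1)$. Truncate the series for $\sigma_t^\delta$ corresponding to (2.2) after $m=\lfloor t/2\rfloor$ terms, and call the result $h_t$. Lemma 2 gives
$$\mathbb E\big|\,|\epsilon_t|^\delta-\xi_th_t\big|^s\le CT(s)^m.$$
The functions $\psi(e^{-\delta j}\,\cdot)$ are bounded and Lipschitz uniformly in $j\ge0$. Replacing $|\epsilon_t|^\delta$ by $\xi_th_t$ thus changes the covariance in Assumption 4 by at most $CT(s)^m$.

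The variable $\xi_th_t$ is a function of $\zeta_{t-m},\dots,\zeta_t$, whereas $\epsilon_0$ is a function of $\zeta_0,\zeta_{-1},\dots$. The sequence $\{\zeta_t\}$ inherits geometric strong mixing from $\{Z_t\}$, so the remaining covariance is exponentially small. ∎

*Proof of Theorem 1(ii).* Now $x\in(0,\infty)$, and in each regime $\mathcal B$ consists of the continuous functions on the compact group $(0,\infty)/e^{\delta\mathbb Z}$. The operator $\mathcal P_z$ is a finite matrix whose entries are multiples of operators
$$g\mapsto\int_0^\infty y^zg(yx)f(y)\,dy,$$
where $f$ is the density of $c_t$ in some regime.

Fix $s>0$ and subtract the terms $f_ly^{-1-\nu_l}\mathbf 1\{y>1\}$ from $f$. For $0<\operatorname{Re}z<s$, the remainder acts by convolution with an integrable kernel on the compact group. It is therefore compact, and it is holomorphic in $z$. Each subtracted term gives a multiple of
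$$\int_1^\infty y^{z-\nu_l-1}g(yx)\,dy=\frac1{1-e^{\delta(z-\nu_l)}}\int_1^{e^\delta}y^{z-\nu_l-1}g(yx)\,dy.$$
The right side is a meromorphic family of compact operators with simple poles. At a pole, $y^{z-\nu_l}g(y)$ is invariant under $y\mapsto e^\delta y$. The last integral then equals $x^{\nu_l-z}\int_1^{e^\delta}y^{z-\nu_l-1}g(y)\,dy$, so the residue has rank one.

Thus $\mathcal P_z$ continues meromorphically to $\operatorname{Re}z>0$, and by the Fredholm theorem so does $(I-\mathcal P_z)^{-1}$. This has two consequences.

- Lemma 4(b) holds for all $s>0$.
- If $G\in\mathcal G$ is resolved to order $s$, then $\mathcal PG$ is resolved to every order below $s$. This follows by applying (A.3) and Lemma 4(a) to $\mathcal PP(\mathsf S)G$.

Since $\omega_t$ is bounded, (A.4) holds for all $s_1>0$, with $K_m(x,i)=\omega(i)^m\,\mathcal PG_{\psi^{(m)}}(x,i)$. Suppose every $G_\psi$ is resolved to order $s$. By the second consequence and (A.4), $G_\psi-\mathcal PG_\psi$ is resolved to every order below $s+1$. By the first consequence, so is $G_\psi$. Hence every $G_\psi$ is resolved to all orders.

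Given $Z_0=i$, the density of $\xi_1$ is a finite mixture of densities with power expansions. The second consequence therefore also holds for the operator $G\mapsto\mathbb E_iG(\xi_1x,i)$. Now (A.5) and Lemma 1 give (3.1) for every $a$. ∎

*Proof of Theorem 2.*

*Step 1: sampling error.* Suppose Assumption 4 holds, and put $\Delta_j=\sqrt{\pi_j/n}+L^2/n$. The covariances in Assumption 4 are also bounded in absolute value by $\pi_j$. Splitting the following sum at $t=L/c$ gives
$$\operatorname{Var}[\hat\pi_j]\le\frac2n\sum_{t\ge0}\min(\pi_j,Ce^{-ct})\le CL\Delta_j^2.$$
By Chebyshev's inequality, the probability that $|\hat\pi_j-\pi_j|>L^2\Delta_j$ for some $j\le L^2$ is $O(1/L)$.

The finite moment in Assumption 4 gives $\pi_{\lfloor L^2\rfloor}=o(1/n)$. By monotonicity and Markov's inequality, $\pi_j$ and $\hat\pi_j$ are at most $1/n$ for all $j>L^2$, with probability tending to one. Hence the event
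$$\mathcal E_n=\big\{|\hat\pi_j-\pi_j|\le L^2\Delta_j\text{ for all }j\ge0\big\}$$
has probability tending to one. In Steps 1–4 we work on $\mathcal E_n$ with $n$ large.

We have $|\hat\Delta_j-\Delta_j|\le(\Delta_jL^2/n)^{1/2}\le\frac12(\Delta_j+L^2/n)$. Since $\Delta_j$ and $\hat\Delta_j$ are at least $L^2/n$,
$$\tfrac13\Delta_j\le\hat\Delta_j\le2\Delta_j.\tag{A.6}$$

*Step 2: the pilot.* If $\pi_j\ge2n^{-1/2}$ then $\hat\pi_j>n^{-1/2}$. If $\pi_j\le\frac12n^{-1/2}$ then $\hat\pi_j\le n^{-1/2}$. Under the hypothesis of (ii), it follows that $\hat\jmath/L\to1/(2\kappa)$. Since $|\hat\kappa_n-\tilde\kappa_n|\le1/(2D^3)$, this proves (ii).

Under Assumption 5(i), we obtain $|\hat\jmath-L/(2\kappa)|\le C$ and so $|\tilde\kappa_n-\kappa|\le C/L$. As $D^3=o(L)$, we have $\kappa\in I_n$.

*Step 3: a feasible recurrence.* Fix $a\in(\kappa,R)$. By Assumption 5 and Lemma 1, $\sum_j\pi_jw^j$ is meromorphic in $|w|<e^R$ and has a simple pole at $e^\kappa$. So (3.1) can be written as $be^{-\kappa j}$, with $b>0$, plus terms with $e^{-z_l}\ne e^{-\kappa}$. The nonreal terms occur in conjugate pairs. There is thus a fixed real polynomial $Q$ with $Q(e^{-\kappa})=1$ and
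$$Q(\mathsf F)\pi_j=be^{-\kappa j}+O(e^{-aj}).\tag{A.7}$$

The function $u\mapsto(e^{-\kappa}-e^{-u})Q(e^{-u})$ has derivative $e^{-\kappa}$ at $\kappa$. Dividing it by its derivative at $\tilde\kappa_n$ gives a function $\Lambda_{\lambda^0}$. The vector $\lambda^0$ has bounded norm and a bounded number of nonzero entries, so it satisfies the first two conditions in (4.1). By (A.7),
$$\Big|\sum_l\lambda_l^0\pi_{j+l}\Big|\le Ce^{-aj}.$$

Put $J^*=\lceil L/(2a-\kappa)\rceil$. For $j\ge J^*$,
$$e^{-aj}\le n^{-1/2}e^{-\kappa j/2}\le C\Delta_j.\tag{A.8}$$
Since $\Delta_j$ is nonincreasing, (A.6) gives
$$\Big|\sum_l\lambda_l^0\hat\pi_{j+l}\Big|\le CL^2\Delta_j\le L^3\hat\Delta_j,\qquad j\ge J^*.$$
The algorithm therefore selects some $J\le J^*$.

*Step 4: stability.* It follows that $\hat\lambda$ satisfies the last condition in (4.1) for all $j\ge J^*$. Hence
$$\Big|\sum_l\hat\lambda_l\pi_{j+l}\Big|\le2L^3\Delta_j+DL^2\Delta_j\le3L^3\Delta_{J^*},\qquad j\ge J^*.$$
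Apply $Q(\mathsf F)$ to the sequence inside the absolute value and evaluate at $j=J^*$. By (A.7),
$$b\,e^{-\kappa J^*}|\Lambda_{\hat\lambda}(\kappa)|\le CL^3\Delta_{J^*}+CDe^{-aJ^*}.$$

Since $a>\kappa$, $n\pi_{J^*}$ grows like a positive power of $n$. Thus $\Delta_{J^*}\le Cn^{-1/2}e^{-\kappa J^*/2}$. Together with (A.8), this yields
$$|\Lambda_{\hat\lambda}(\kappa)|\le CL^3n^{-1/2}e^{\kappa J^*/2}\le CL^3n^{-(a-\kappa)/(2a-\kappa)}.$$
By (4.2), the definition of $\hat\kappa_n$ and the fact that $\kappa\in I_n$,
$$|\hat\kappa_n-\kappa|\le2\big|\Lambda_{\hat\lambda}(\hat\kappa_n)-\Lambda_{\hat\lambda}(\kappa)\big|\le4|\Lambda_{\hat\lambda}(\kappa)|.$$
The exponent $(a-\kappa)/(2a-\kappa)$ increases to $\gamma^*$ as $a\uparrow R$. This proves (i).

*Step 5: proof of (iii).* Take $u''\in(u,u')$ with $u''>0$, and let $j=\lceil L/(2u'')\rceil$. Markov's inequality gives
$$\mathbb P[\hat\pi_j>n^{-1/2}]\le Cn^{1/2}e^{-u'j}\to0.$$
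So $\hat\jmath\le j$ with probability tending to one, and then $\hat\kappa_n\ge u''-o(1)$. ∎

*Proof of Proposition 1.* Let $\Theta$ be the set of pairs $\theta=(\kappa,g)$, where $\kappa>0$ and $g$ is a strictly positive $C^\infty$ density on $[0,1]$. With the $C^\infty$ topology on $g$, it is an open subset of a complete metric space, and hence a Baire space.

Let $\epsilon_t=V_t^{-1/\kappa}$, with $V_t$ i.i.d. of density $g$. Then $\mathbb P[\epsilon_t>x]=\int_0^{x^{-\kappa}}g$ for $x\ge1$. Taylor's formula shows that Assumptions 4 and 5 hold with $R=\infty$. The density of $\log\epsilon_t$ is
$$f_\theta(y)=\kappa e^{-\kappa y}g(e^{-\kappa y}),\qquad y>0.$$

Suppose $\sqrt n(\check\kappa_n-\kappa)=O_p(1)$ for every $\theta$. Then the sets
$$\Theta_M=\big\{\theta:\mathbb P_\theta[\sqrt n|\check\kappa_n-\kappa|>M]\le\tfrac14\text{ for all }n\ge M\big\},\qquad M\in\mathbb N,$$
cover $\Theta$. They are closed by Fatou's lemma. By Baire's theorem, some $\Theta_M$ has an interior point $\theta_0=(\kappa,g)$.

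For a smooth function $\chi$ with $\int\chi g=0$, consider the path $\theta_\tau=(\kappa+\tau,\,g(1-\tau\chi))$. It lies in $\Theta_M$ for small $\tau$, and $|\partial_\tau\log f_{\theta_\tau}(y)|\le C(1+y)$. Dominated convergence gives
$$\int\big(\sqrt{f_{\theta_\tau}}-\sqrt{f_{\theta_0}}\big)^2=\tfrac14\tau^2\mathcal I+o(\tau^2),\qquad \mathcal I=\int_0^1(\dot\ell-\chi)^2g,$$
where $\dot\ell(v)=\kappa^{-1}\{1+\log v+v\log v\,g'(v)/g(v)\}$ is the score for $\kappa$.

The function $\dot\ell$ is centered and square integrable under $g$. Smooth centered functions are dense among such functions, so we can choose $\chi$ with $\frac32M\sqrt{\mathcal I}<\frac12$.

Take $\tau=3M/\sqrt n$. By the Hellinger bound, the laws of the sample under $\theta_0$ and $\theta_\tau$ have total variation distance at most $\frac32M\sqrt{\mathcal I}+o(1)<\frac12$. However, the event $\{\sqrt n|\check\kappa_n-\kappa|\le M\}$ has probability at least $3/4$ under $\theta_0$ and at most $1/4$ under $\theta_\tau$. This is a contradiction. ∎

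## References

Basrak, B., R. A. Davis, and T. Mikosch (2002). Regular variation of GARCH processes. *Stochastic Processes and their Applications* 99, 95–115.

Berkes, I., L. Horváth, and P. Kokoszka (2003). Estimation of the maximal moment exponent of a GARCH(1,1) sequence. *Econometric Theory* 19, 565–586.

Buraczewski, D., E. Damek, and T. Przebinda (2015). On the rate of convergence in the Kesten renewal theorem. *Electronic Journal of Probability* 20.

de Calan, C., J.-M. Luck, T. M. Nieuwenhuizen, and D. Petritis (1985). On the distribution of a random variable occurring in 1D disordered systems. *Journal of Physics A* 18, 501–523.

de Haan, L., C. Mercadier, and C. Zhou (2016). Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. *Finance and Stochastics* 20, 321–354.

Drees, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Annals of Applied Probability* 10, 1274–1301.

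Feuerverger, A. and P. Hall (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Annals of Statistics* 27, 760–781.

Francq, C. and J.-M. Zakoïan (2022). Testing the existence of moments for GARCH processes. *Journal of Econometrics* 227, 47–64.

Francq, C. and J.-M. Zakoïan (2024). Finite moments testing in a general class of nonlinear time series models. MPRA Paper 121193.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1, 126–166.

Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1079–1084.

Heinemann, A. (2019). A bootstrap test for the existence of moments for GARCH processes. arXiv:1902.01808.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* 3, 1163–1174.

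Jensen, A. T. and T. Lange (2009). On IGARCH and convergence of the QMLE for misspecified GARCH models. CREATES Research Paper 2009-6.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 207–248.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35, 454–466.

Ling, S. and M. McAleer (2002). Necessary and sufficient moment conditions for the GARCH(r,s) and asymmetric power GARCH(r,s) models. *Econometric Theory* 18, 722–729.

Mikosch, T. and C. Stărică (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Review of Economics and Statistics* 86, 378–390.

Prony, R. de (1795). Essai expérimental et analytique. *Journal de l'École Polytechnique* 1(2), 24–76.

Ribarič, M. and I. Vidav (1969). Analytic properties of the inverse $A(z)^{-1}$ of an analytic linear operator valued function $A(z)$. *Archive for Rational Mechanics and Analysis* 32, 298–310.

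Steinberg, S. (1968). Meromorphic families of compact operators. *Archive for Rational Mechanics and Analysis* 31, 372–379.

Trapani, L. (2016). Testing for (in)finite moments. *Journal of Econometrics* 191, 57–68.
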